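\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ks}{\kappa_\star}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\JUST}{\textnormal{JUST--TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Diag}{Diag}
\allowdisplaybreaks

\begin{document}
\title{Tuning Uncoordinated Stepsizes at Nearly the Cost of Training over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how agents in decentralized (federated) learning can find the best combination of their individual constant stepsizes. For least-squares objectives, this means minimizing the condition number of $\sum_i\alpha_iM_i$ over $\alpha\ge0$, where the positive semidefinite matrix $M_i$ describes the update of agent $i$. If the minimum is $\ks$, optimally tuned heavy-ball training takes on the order of $\sqrt{\ks}$ iterations per digit of accuracy. The best previous algorithm for finding the tuning takes $\widetilde O(\ks^{3/2})$ matrix--vector products. We give a randomized algorithm, \JUST, that finds stepsizes with condition number at most $(1+\varepsilon)\ks$ using $\widetilde O(\sqrt{\ks})$ products, where $\widetilde O$ hides powers of logarithms and of $1/\varepsilon$. We also show that $\Omega(\sqrt{\ks})$ products are necessary. The algorithm runs in $\widetilde O(n\sqrt{\ks})$ rounds on every sequence of strongly connected directed graphs with $n$ agents. As a consequence, near-optimal diagonal preconditioners and row weights can be computed with $\widetilde O(\sqrt{\ks})$ products, which answers a question of Jambulapati, Li, Musco, Shiragur, Sidford and Tian. We obtain the same square-root dependence for optimal gossip weights and for mixed packing--covering semidefinite programs.
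\end{abstract}

\section{Introduction}
In federated learning (FL), agents train a common model while their data stay where they were collected~\cite{mcmahan}. Decentralized FL also removes the server, so that information travels over links that may be one-way and may change in every round. Since the agents differ in their data and in their local solvers, it is natural to let each of them have its own stepsize.

Nguyen, Wang, Nguyen, Nedi\'c and Poor~\cite{source} study gradient tracking with heavy-ball momentum on such networks, with constant stepsizes that may differ across agents. They want agents to be able to optimize their own hyper-parameters. They also observe that their admissible ranges are conservative and hard to evaluate, and that good values are found by hand in practice. This leaves a basic question: \emph{what does it cost to find the best uncoordinated stepsizes?}

When all agents move along the same direction, only the sum of their stepsizes matters. The question becomes $n$-dimensional when the directions differ, as they do when agents apply private preconditioners or follow their local gradients. The best stepsize of one agent then depends on which directions the other agents already serve. We show that, for least-squares objectives, the agents can solve this joint problem to any fixed relative accuracy at the cost of one optimally tuned training run, up to logarithmic factors.

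\subsection{Literature Review}
Convergence under uncoordinated stepsizes is established in \cite{nedic,frost,source}. Adaptive rules that remove manual tuning are developed in \cite{fedsps,adgt,adolf}, and preconditioners built from one agent's data are analyzed in \cite{spag}. These works do not compute the jointly optimal vector of stepsizes.

When each agent controls one coordinate, our problem is the classical problem of optimal diagonal scaling~\cite{forsythe,sluis}. Several methods compete with the best diagonal scaling while minimizing a given function. Multidimensional backtracking~\cite{kunstner} attains the unaccelerated rate up to the square root of the dimension. Online scaling~\cite{gao} attains that rate asymptotically, and \cite{longtails} reports an accelerated bound with an additive term when the optimal value is known. Such guarantees concern progress along one trajectory. We ask for fixed stepsizes that are near-optimal in every direction, and that can therefore be reused for any labels and any starting point.

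The closest work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian~\cite{jlm}, who call the general problem \emph{matrix-dictionary recovery}. They compute $(1+\varepsilon)$-optimal weights with $\widetilde O(\ks^{3/2})$ products for diagonal scaling, for row weighting, and for general factored dictionaries \cite[Theorems 1, 2 and 6]{jlm}. They ask whether the dependence can be reduced to $\sqrt{\ks}$ \cite[Section 1.3]{jlm}. They obtain this for the two scaling problems conditionally on a width-independent solver for the underlying semidefinite program (SDP). Such solvers are known for pure packing programs~\cite{alo}, and their extension to covering constraints is posed as an open problem in \cite{jlm}. Our result is unconditional and does not construct such a solver.

We use several established ideas. The outer loop is the matrix multiplicative weights method~\cite{arora}, and the inner loop adapts Nesterov's method~\cite{nesterov}. Large eigenvalues are removed by a filter of the kind used in robust statistics~\cite{que,dkklt}, and the trace-power potential for it follows \cite{dkklt}. That curvature makes a sampled problem generalize is a principle of learning theory~\cite{ssss}. Recursion on a shrinking residual is familiar from flow algorithms~\cite{sherman}. Communication relies on network coding for dynamic graphs~\cite{hk}.

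\subsection{Outline and Summary of Contributions}
\subsubsection{\textbf{Formulation of \JUST}}
We propose an algorithm in which each agent computes its weight from two scalars of its own. A momentum method fits these weights to a few random right-hand sides. The constraint on the largest eigenvalue is enforced only approximately, in a way that keeps its errors from accumulating under momentum.

\subsubsection{\textbf{From random vectors to all directions}}
Weights fitted to a few random vectors carry no immediate guarantee for other vectors. We prove that, on a slightly curved feasible set, they can be \emph{completed} to a near-optimal solution using a small fraction of the original budget (Proposition~\ref{prop-transfer}). Logarithmically many repetitions exhaust the budget.

\subsubsection{\textbf{Optimal dependence on the condition number}}
\JUST\ returns a $(1+\varepsilon)$-optimal tuning after $\widetilde O(\sqrt{\ks})$ products (Theorem~\ref{theo-main}). The exponent $1/2$ cannot be improved, even for two agents (Theorem~\ref{theo-lower}).

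\subsubsection{\textbf{Generality of \JUST}}
The matrices $M_i$ are arbitrary. We deduce $\widetilde O(\sqrt{\ks})$ bounds for both scaling problems of \cite{jlm}, and corresponding bounds for gossip weights and for positive SDPs.

Section~\ref{sec-problem} states the problem and Section~\ref{sec-algo} gives the algorithm. Section~\ref{sec-analysis} contains the analysis, Section~\ref{sec-app} the applications, and Section~\ref{sec-conc} the conclusions. Supporting proofs are in the Appendix.

\subsection{Notational Conventions}
For matrices of equal size, $\la S,Z\ra=\tr(S^\T Z)$ and $\|S\|^2=\la S,S\ra$. The symbol $\preceq$ denotes the semidefinite order, and $\oplus$ forms block-diagonal matrices. We write $\cond(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$, with $\cond(M)=\infty$ for singular $M$. Powers and inequalities of vectors are entrywise, $\one$ is the all-ones vector, $a_+=\max\{a,0\}$, and $[n]=\{1,\dots,n\}$. All computations are in exact real arithmetic.

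\section{Problem Formulation}\label{sec-problem}
Agent $i\in[n]$ holds a loss $f_i(x)=\frac12\|D_ix-c_i\|^2$ on $\re^p$, with Hessian $H_i=D_i^\T D_i$. The agents minimize $f=\frac1n\sum_if_i$. Only the average Hessian $H=\frac1n\sum_iH_i$ is required to be positive definite. Once the agents agree on the model, heavy-ball training with uncoordinated stepsizes $\alpha_i\ge0$ takes the form
\begin{equation}\label{eq-hb}
x_{k+1}=x_k-\sum_{i=1}^n\alpha_id_i(x_k)+\beta(x_k-x_{k-1}).
\end{equation}
We consider two choices of the directions $d_i$.
\begin{itemize}
\item[(a)] \emph{Private preconditioners.} The data are arbitrary, agent $i$ holds a matrix $P_i\succeq0$, and $d_i=P_i\nabla f$. We set $M_i=H^{1/2}P_iH^{1/2}$.
\item[(b)] \emph{Local gradients.} The losses have a common minimizer, and $d_i=\nabla f_i$. We set $M_i=H_i$.
\end{itemize}

\subsection{General Setting: Joint Stepsize Tuning}
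In both cases the error in \eqref{eq-hb} obeys, after a change of coordinates, the heavy-ball recursion for the matrix $M(\alpha)=\sum_i\alpha_iM_i$. After optimizing $\beta$ and a common scaling of $\alpha$, its asymptotic convergence factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\cond(M(\alpha))$~\cite{polyak}. The best stepsizes therefore solve
\begin{equation}\label{eq-problem}
\ks=\min_{\alpha\ge0}\ \cond(M(\alpha)).
\end{equation}
Rules that use only local curvature can be far from optimal. In case (b), take $H_1=\Diag(1,0)$ and $H_i=\Diag(0,1)$ for $i\ge2$. The rule $\alpha_i=1/\lambda_{\max}(H_i)$ gives condition number $n-1$, whereas $\ks=1$.

We treat \eqref{eq-problem} for general matrices $M_i$. A \emph{product} takes a vector $z\in\re^p$ and weights $u\ge0$, and returns $M(u)z$ and the scalars $z^\T M_iz$, $i\in[n]$.

\subsection{Assumptions}
\begin{assumption}\label{asm-M}
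The matrices $M_i\in\re^{p\times p}$ are nonzero and positive semidefinite, and their sum is positive definite. A number $\bar\kappa\ge\ks$ is known.
\end{assumption}
The bound $\bar\kappa$ may be crude, as it enters only through its logarithm. By compactness, there is $\alpha^\star\ge0$ with
\begin{equation}\label{eq-astar}
\ks^{-1}I\preceq M(\alpha^\star)\preceq I.
\end{equation}

\subsection{Communication Networks}
In round $k$, each agent broadcasts one message to its out-neighbors in a directed graph $\mathbb G_k$. We use the connectivity condition of \cite{source}, and in addition we let the agents be numbered.
\begin{assumption}\label{asm-G}
The graphs $\mathbb G_k$ form an arbitrary deterministic sequence of strongly connected graphs on $[n]$. Every agent knows $n$ and its own index.
\end{assumption}
The agents know nothing else about the graphs. The next lemma is a version over the reals of the network coding bound of \cite{hk}.
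\begin{lemma}\label{lem-net}
Let Assumption~\ref{asm-G} hold, and let agent $i$ hold $z_i\in\re^d$. With messages of $d+n$ numbers, every agent can almost surely recover $z_1,\dots,z_n$ in $n-1$ rounds.
\end{lemma}
\begin{proof}See Appendix~\ref{app-net}.\end{proof}
We call one use of Lemma~\ref{lem-net} an \emph{exchange}. An iteration of \eqref{eq-hb} takes at most two exchanges.

\section{The \JUST\ Algorithm}\label{sec-algo}
We now describe \underline{J}oint \underline{U}ncoordinated \underline{S}tepsize \underline{T}uning for \underline{T}ime-\underline{V}arying networks. Fix an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. Let $\Lambda=1+\ln\frac{np\bar\kappa}{\varepsilon\delta}$, and set
\begin{equation}\label{eq-par}
\begin{gathered}
\zeta=\frac{\varepsilon}{100},\qquad W=\frac{8np}{\zeta},\qquad \gamma=\frac{\zeta}{\ln W},\qquad J=\lceil\ln\bar\kappa\rceil+2,\qquad \eta=\frac{\gamma\zeta^2}{40J},\\
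m=\Big\lceil\frac{40}{\gamma\eta}\Big\rceil,\qquad q=2\Big\lceil\frac{\ln(8pW\bar\kappa)}{\eta}\Big\rceil,\qquad N=\Big\lceil\frac{2\ln(2p)}{\zeta^2}\Big\rceil,\qquad \ell=\Big\lceil\frac{C_0\Lambda}{\eta^2}\Big\rceil,
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant. A \emph{sketch} is a fresh matrix $G\in\re^{p\times\ell}$ with independent $\mathcal N(0,1/\ell)$ entries.

For a guess $\kappa\ge1$ of $\ks$, put $\nu=1/\kappa$ and define the resolvent
\[R(u)=\nu\,(\nu I+M(u))^{-1}.\]
The condition $M(u)\succeq\nu I$ is equivalent to $R(u)\preceq\frac12I$. Since $0\prec R(u)\preceq I$ for every $u\ge0$, multiplicative weights applied to $R$ need a number of iterations that does not depend on $\kappa$.

Two polynomials are used. The first, $\tilde r$, has degree $O(\sqrt\kappa\ln(1/\zeta))$, and we write $\tilde R(u)=\tilde r(M(u))$. The second, $\pi$, is the Taylor polynomial of $e^{z/2}$ of degree $2N$. By Appendix~\ref{app-basic}, $\tilde r$ can be chosen so that
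\begin{align}
e^{-\zeta}R(u)&\preceq\tilde R(u)\preceq R(u)&&\text{if }M(u)\preceq2I,\label{eq-cheb}\\
e^{-\zeta}e^{\Sigma}&\preceq\pi(\Sigma)^2\preceq e^{\Sigma}&&\text{if }0\preceq\Sigma\preceq\zeta NI.\label{eq-taylor}
\end{align}
Algorithm~\ref{alg-main} gives the outer loops. The routine \textsc{Solve} is described in Section~\ref{sec-prices}.

\begin{algorithm}[ht]
\caption{The \JUST\ Algorithm}\label{alg-main}
\textbf{Initialize:} Draw a sketch $G$. Agent $i$ multiplies $M_i$ by $\zeta/(2n\la G,M_iG\ra)$. The same factor converts its output into a stepsize for the original $M_i$.

\textbf{For} $\kappa=1,e^{\zeta},e^{2\zeta},\dots$, while $\kappa\le e^\zeta\bar\kappa$:
\begin{enumerate}
\item Set $\nu=1/\kappa$ and $\Sigma_0=0$. For $t=0,\dots,N-1$, set
\[u_t=\textsc{Commit}(\pi(\Sigma_t)),\qquad \Sigma_{t+1}=\Sigma_t+\zeta\tilde R(u_t).\]
\item Set $\bar u=\frac1N\sum_tu_t$. Draw a sketch $G$, and set
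\[U=\tilde R(\bar u)^{q/2}G,\qquad \hat r=e^\zeta\big(2W\bar\kappa\la U,M(\bar u)U\ra\big)^{1/q}.\]
\item If $\hat r\le\frac12e^{11\zeta}$, return $\alpha=\bar u/(1+2\zeta)$ and $\hat\kappa=\kappa(1+2\zeta)/(1-22\zeta)$.
\end{enumerate}
\textsc{Commit}$(Q)$: Set $u^0=0$. For $j=0,\dots,J-1$, draw a sketch $G$ and set
\[u^{j+1}=u^j+\zeta^j\,\textsc{Solve}\big(\nu I+M(u^j),\ \zeta^j,\ QG\big).\]
Return $u^J$.
\end{algorithm}

\subsection{Local Weights and Prices}\label{sec-prices}
The routine \textsc{Solve} receives a matrix $A$ with $\nu I\preceq A\preceq3I$, a budget $s\in(0,1]$, and a matrix $B$ with $p$ rows. It approximately minimizes
\begin{equation}\label{eq-phi}
\phi_B(w)=\la B,(A+sM(w))^{-1}B\ra\qquad\text{over}\qquad \cW=\{w\ge\one:\ M(w^{1+\gamma})\preceq I\}.
\end{equation}
The exponent $1+\gamma$ changes the feasible set very little, but it supplies curvature. For $Y\succeq0$, define
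\begin{align*}
\Psi_w(S)&=\la S,(A+sM(w))S\ra-2\la B,S\ra,\\
\cL(S,Y;w)&=\Psi_w(S)+\la I-M(w^{1+\gamma}),Y\ra,\qquad F(S,Y)=\max_{w\ge\one}\cL(S,Y;w).
\end{align*}
Then $\min_S\Psi_w(S)=-\phi_B(w)$, which also shows that $\phi_B$ is convex.

The \emph{price} of agent $i$ is $y_i=\la M_i,Y\ra$. Prices will always be positive. With the seminorm $\|S\|_i=\sqrt{s\la S,M_iS\ra}$, the maximization over $w$ separates across agents, and its solution is
\begin{equation}\label{eq-w}
w_i(S,Y)=\max\Big\{1,\frac{\|S\|_i^2}{(1+\gamma)y_i}\Big\}^{1/\gamma}.
\end{equation}
We write $\omega(S,Y)=w(S,Y)^{1+\gamma}$. Algorithm~\ref{alg-solve} applies momentum to $S$. The prices decay at the damping rate of the momentum, and \textsc{Filter} raises them in the directions where $M(\omega)$ is too large.

\begin{algorithm}[ht]
\caption{\textsc{Solve}$(A,s,B)$}\label{alg-solve}
\textbf{Initialize:} $L=4m^4$, $\theta=\sqrt{\nu/L}$, $\vartheta=\frac{1-\theta}{1+\theta}$, $T=\lceil\theta^{-1}\ln(8/\eta)\rceil$, $S_{-1}=S_0=0$, $Y_0=BB^\T$.

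\textbf{For} $t=0,\dots,T-1$:
\begin{enumerate}
\item \emph{Momentum step:} $X_t=S_t+\vartheta(S_t-S_{t-1})$.
\item \emph{Local weights:} $w_t=w(X_t,(1-\theta)Y_t)$.
\item \emph{State update:} $h_t=L^{-1}\big(B-(A+sM(w_t))X_t\big)$ and $S_{t+1}=X_t+h_t$.
\item \emph{Price update:} $Y_t'=(1-\theta)Y_t+m^4h_th_t^\T$ and $Y_{t+1}=\textsc{Filter}(S_{t+1},Y_t')$.
\end{enumerate}
Return the average $\hat w$ of the $w_t$ with weights proportional to $(1-\theta)^{T-1-t}$.

\medskip
\textsc{Filter}$(S,Y)$: Repeat the following $3q$ times, and then return $Y$.
\begin{enumerate}
\item Draw a sketch $G$ and set $\Xi=M(\omega(S,Y))^{q/2}G$. Let $\chi(a)=\sum_i\omega_i(S,Y+a\Xi\Xi^\T)\la\Xi,M_i\Xi\ra$.
\item If $\chi(0)>e^\eta\|\Xi\|^2$, choose $a\ge0$ with $\|\Xi\|^2\le\chi(a)\le e^\eta\|\Xi\|^2$, and replace $Y$ by $Y+a\Xi\Xi^\T$.
\end{enumerate}
\end{algorithm}

\subsection{Compact Form}\label{sec-compact}
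No $p\times p$ matrix is formed. The matrix $Y$ is stored through the $n$ prices, and $\Sigma_t$ is stored through $u_0,\dots,u_{t-1}$. The algorithm uses only Gaussian vectors, linear combinations and products. The only Euclidean norm it evaluates is $\|\Xi\|$, and the columns of $\Xi$ are outputs of products.

In case (b), a product or a common Gaussian vector takes one exchange. In case (a), the agents store $\check z=H^{1/2}z$ in place of each vector $z$, and they never need $H^{1/2}$ itself. Indeed, $z^\T M_iz=\check z^\T P_i\check z$. With $g=\sum_iu_iP_i\check z$, the vector $M(u)z$ is stored as $Hg$, and its squared norm is $g^\T Hg$. A product thus takes two exchanges. A standard Gaussian vector is stored as $n^{-1/2}\sum_iD_i^\T g_i$ with independent standard Gaussian $g_i$, which takes one exchange.

\section{Convergence Analysis}\label{sec-analysis}
We first show that \textsc{Solve} is accurate for its own right-hand side $QG$. We then transfer this guarantee to the full matrix $Q$, and finally to all directions. Assumption~\ref{asm-M} holds throughout.

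\subsection{Preliminaries}
Call a sketch $G$ \emph{accurate} for a matrix $C\succeq0$ if $e^{-\eta}\tr C\le\la G,CG\ra\le e^\eta\tr C$.
\begin{lemma}[\!\!\cite{avron}]\label{lem-sketch}
There is an absolute constant $c>0$ such that, for every fixed $C\succeq0$, a sketch is accurate for $C$ with probability at least $1-2e^{-c\ell\eta^2}$.
\end{lemma}
For each sketch, the proofs below require accuracy for at most $n+1$ matrices, all determined before that sketch is drawn. The number of sketches has a bound that does not depend on $\ell$ and whose logarithm is $O(\Lambda)$. For large $C_0$, all these requirements therefore hold together with probability at least $1-\delta$. We work on this event from now on.

The first sketch is accurate for $M_1,\dots,M_n$. After rescaling we have $\frac{\zeta}{4n}\le\tr M_i\le\frac\zeta n$, and hence, for $u\ge0$,
\begin{equation}\label{eq-norm}
M(\one)\preceq\zeta I,\qquad\quad M(u)\preceq2I\ \Longrightarrow\ u\le W\one,\qquad\quad W^\gamma=e^\zeta.
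\end{equation}
In particular, $\cW$ is nonempty and compact. Rescaling does not change $\ks$, and $\alpha^\star$ now refers to the rescaled matrices.

The next lemma explains the term $m^4h_th_t^\T$ in the price update. It gives a descent inequality that requires no control of the weights at the new point.
\begin{lemma}\label{lem-descent}
Let $w=w(X,Y)$ satisfy $M(w)\preceq2I$, and let $h=L^{-1}(B-(A+sM(w))X)$. Then
\[F(X+h,\,Y+m^4hh^\T)\le F(X,Y)-L\|h\|^2.\]
\end{lemma}
\begin{proof}See Appendix~\ref{app-descent}.\end{proof}

\subsection{Main Results}
We begin with the filter, which lowers the largest eigenvalue without increasing $F$.
\begin{proposition}\label{prop-filter}
Suppose that $M(\omega(S,Y))\preceq e^{6\eta}I$. Then \textsc{Filter} returns $Y^+\succeq Y$ with
\[F(S,Y^+)\le F(S,Y),\qquad M(\omega(S,Y^+))\preceq e^{5\eta}I.\]
Each choice of $a$ takes $O(nm\log(nm))$ scalar operations.
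\end{proposition}
\begin{proof}See Appendix~\ref{app-filter}.\end{proof}

In Algorithm~\ref{alg-main}, the matrix $Q=\pi(\Sigma_t)$ is positive definite. Thus $B=QG$ almost surely gives positive initial prices, and we assume this in what follows. The next result shows that momentum cannot undo the work of the filter in one step.
\begin{proposition}\label{prop-stable}
In every iteration of \textsc{Solve}, we have $M(w_t^{1+\gamma})\preceq e^{6\eta}I$ and $M(\omega(S_{t+1},Y_t'))\preceq e^{6\eta}I$.
\end{proposition}
\begin{proof}See Appendix~\ref{app-stable}.\end{proof}

We can now bound the error of \textsc{Solve}. The tolerance of the filter appears once in the constraint and is not multiplied by the number of iterations.
\begin{proposition}\label{prop-solve}
The output of \textsc{Solve} satisfies
\begin{equation}\label{eq-solve}
\hat w\ge\one,\qquad M(\hat w^{1+\gamma})\preceq e^{6\eta}I,\qquad\phi_B(\hat w)\le(1+\eta)\min_{w\in\cW}\phi_B(w).
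\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app-solve}.\end{proof}

Since $\hat w$ depends on $G$, Lemma~\ref{lem-sketch} does not compare $\phi_{QG}(\hat w)$ with $\phi_Q(\hat w)$. A direct union bound over the weights would require $\ell$ to grow linearly with $n$. The following proposition avoids this by using the sketch only at the unknown minimizer of $\phi_Q$.
\begin{proposition}\label{prop-transfer}
Let $w^\star$ be a minimizer of $\phi_Q$ over $\cW$, chosen before $G$ is drawn. If $\hat w$ satisfies \eqref{eq-solve} with $B=QG$, then
\[\phi_Q(\hat w+\zeta w^\star)\le\Big(1+\frac\zeta J\Big)\phi_Q(w^\star).\]
\end{proposition}
\begin{proof}See Appendix~\ref{app-transfer}.\end{proof}

\subsection{Composite Relation}
The correction $\zeta w^\star$ in Proposition~\ref{prop-transfer} is unknown to the agents. However, finding a correction that is as good is a problem of the form \eqref{eq-phi}, with the budget multiplied by $\zeta$. This is the recursion carried out by \textsc{Commit}.
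\begin{proposition}\label{prop-commit}
For every guess $\kappa$ and every $Q\succ0$, the output $u$ of \textsc{Commit}$(Q)$ satisfies
\[u\ge\one,\qquad M(u)\preceq(1+2\zeta)I,\qquad\tr(Q^2R(u))\le e^{5\zeta}\tr(Q^2R(\alpha^\star)).\]
\end{proposition}
\begin{proof}
Every output of \textsc{Solve} has $\one\le\hat w\le\hat w^{1+\gamma}$. By induction on $j$, we obtain
\[M(u^j)\preceq\frac{e^{6\eta}}{1-\zeta}I\preceq(1+2\zeta)I.\]
Thus every call has $A\preceq3I$, as required. Also $u^J\ge u^1\ge\one$.

Let $\Phi(u)=\la Q,(\nu I+M(u))^{-1}Q\ra$ and $V_j=\min_{w\in\cW}\Phi(u^j+\zeta^jw)$. In stage $j$ we have $\phi_Q(w)=\Phi(u^j+\zeta^jw)$, so Proposition~\ref{prop-transfer} gives
\[V_{j+1}\le\Phi(u^{j+1}+\zeta^{j+1}w^\star)=\phi_Q(\hat w+\zeta w^\star)\le(1+\zeta/J)V_j.\]
Hence $V_J\le e^\zeta V_0$. The choice of $J$ ensures $\zeta^J\le\zeta\nu$. Therefore $M(\zeta^Jw)\preceq\zeta\nu I$ for all $w\in\cW$, which yields $\Phi(u^J)\le(1+\zeta)V_J$.

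Finally, let $w=((1-\zeta)\alpha^\star+\one)^{1/(1+\gamma)}$. By \eqref{eq-astar} and \eqref{eq-norm}, we have $w\in\cW$ and $w\ge W^{-\gamma}w^{1+\gamma}\ge e^{-3\zeta}\alpha^\star$. Thus $V_0\le e^{3\zeta}\Phi(\alpha^\star)$. Combining the three bounds and multiplying by $\nu$ proves the claim.
\end{proof}

\subsection{Convergence Theorem}
\begin{theorem}\label{theo-main}
Let Assumption~\ref{asm-M} hold. With probability at least $1-\delta$, \JUST\ returns $\alpha\ge0$ and $\hat\kappa$ such that
\[\hat\kappa^{-1}I\preceq M(\alpha)\preceq I,\qquad\hat\kappa\le(1+\varepsilon)\ks,\]
after $O(\sqrt{\ks}\,\Lambda^{20}\varepsilon^{-23})$ products. The remaining work is $(n+p)\sqrt{\ks}\,(\Lambda/\varepsilon)^{O(1)}$ operations. If Assumption~\ref{asm-G} also holds, then in cases (a) and (b) the algorithm takes $O(n\sqrt{\ks}\,\Lambda^{20}\varepsilon^{-23})$ communication rounds, with messages of $O(n+p)$ numbers.
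\end{theorem}
\begin{proof}
For every guess, Proposition~\ref{prop-commit} and induction on $t$ give $M(u_t)\preceq(1+2\zeta)I$ and $0\preceq\Sigma_t\preceq\zeta tI$. Thus \eqref{eq-cheb} and \eqref{eq-taylor} apply.

\emph{A guess $\kappa\ge\ks$ gives good weights.} For such a guess, $R(\alpha^\star)\preceq\frac12I$. With $Q=\pi(\Sigma_t)$, Proposition~\ref{prop-commit} yields
\[\tr(e^{\Sigma_t}\tilde R(u_t))\le e^\zeta\tr(Q^2R(u_t))\le\tfrac12e^{6\zeta}\tr Q^2\le\tfrac12e^{6\zeta}\tr e^{\Sigma_t}.\]
Since $0\preceq\tilde R(u_t)\preceq I$, we have $e^{\zeta\tilde R(u_t)}\preceq I+\zeta e^\zeta\tilde R(u_t)$. The Golden--Thompson inequality then gives
\[\tr e^{\Sigma_{t+1}}\le\big(1+\tfrac12\zeta e^{7\zeta}\big)\tr e^{\Sigma_t}.\]
Consequently, $\lambda_{\max}(\Sigma_N)\le\ln p+\frac12N\zeta e^{7\zeta}\le\frac12N\zeta e^{8\zeta}$. By operator convexity of the inverse,
\begin{equation}\label{eq-Rbar}
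R(\bar u)\preceq\frac1N\sum_tR(u_t)\preceq\frac{e^\zeta}{\zeta N}\Sigma_N\preceq\tfrac12e^{9\zeta}I.
\end{equation}

\emph{The test is reliable for every guess.} We have $\bar u\ge\one\ge\alpha^\star/W$, so $(W\bar\kappa)^{-1}I\preceq M(\bar u)\preceq2I$. The test sketch is accurate for the positive semidefinite matrix $M(\bar u)\tilde R(\bar u)^q$. With $\lambda=\lambda_{\max}(\tilde R(\bar u))$, it follows that
\[\lambda^q\le2W\bar\kappa\la U,M(\bar u)U\ra\le8pW\bar\kappa\,\lambda^q.\]
By \eqref{eq-cheb} and the choice of $q$,
\[\lambda_{\max}(R(\bar u))\le\hat r\le e^{2\zeta}\lambda_{\max}(R(\bar u)).\]
In view of \eqref{eq-Rbar}, the algorithm stops at some $\kappa\le e^\zeta\ks$. When it stops, $R(\bar u)\preceq\frac12e^{11\zeta}I$, and so
\[\lambda_{\min}(M(\bar u))\ge\nu(2e^{-11\zeta}-1)\ge\nu(1-22\zeta).\]
Together with $M(\bar u)\preceq(1+2\zeta)I$, this proves the bounds on $M(\alpha)$. Moreover,
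\[\frac{\hat\kappa}{\ks}\le\frac{e^\zeta(1+2\zeta)}{1-22\zeta}\le1+100\zeta=1+\varepsilon.\]

\emph{Cost.} Each guess makes $NJ$ calls to \textsc{Solve}. A call has $T=O(m^2\Lambda\sqrt\kappa)$ iterations, each with $O(q^2\ell)$ products. Forming its input $QG$ takes $O(\ell N^2\Lambda\sqrt\kappa)$ products, and the test takes $O(\ell q\Lambda\sqrt\kappa)$. Both are dominated by the cost of the call. The sum of $\sqrt\kappa$ over the guesses is $O(\sqrt{\ks}/\zeta)$, so the total is $O(NJm^2q^2\ell\Lambda\sqrt{\ks}/\zeta)$. From \eqref{eq-par},
\[N=O(\Lambda\varepsilon^{-2}),\quad J=O(\Lambda),\quad m=O(\Lambda^3\varepsilon^{-4}),\quad q=O(\Lambda^3\varepsilon^{-3}),\quad\ell=O(\Lambda^5\varepsilon^{-6}),\]
which gives the stated number of products. The bound on the remaining work follows from Proposition~\ref{prop-filter}. The number of rounds follows from Section~\ref{sec-compact} and Lemma~\ref{lem-net}.
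\end{proof}

\begin{remark}
The output determines all the parameters of \eqref{eq-hb}. Let $\rho=(\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)$. The stepsizes $(1+\rho)^2\alpha_i$ and the momentum $\beta=\rho^2$ give the asymptotic factor $\rho$~\cite{polyak}. No constant parameters improve on the same expression with $\ks$ in place of $\hat\kappa$. The logarithmic overhead is paid only once, during tuning.
\end{remark}

The dependence on $\ks$ is optimal up to logarithmic factors.
\begin{theorem}\label{theo-lower}
There are absolute constants $\varepsilon_0,\delta_0,c_0>0$ with the following property for all large $\bar\kappa$. Suppose that a randomized algorithm accesses $M_1,M_2$ only through products, and returns $(1+\varepsilon_0)$-optimal weights with probability at least $1-\delta_0$ whenever $\ks\le\bar\kappa$. Then its worst-case number of products on these instances is at least $c_0\sqrt{\bar\kappa}$.
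\end{theorem}
\begin{proof}See Appendix~\ref{app-lower}.\end{proof}

\begin{remark}
The powers of $\Lambda$ and $1/\varepsilon$ in Theorem~\ref{theo-main} are large and have not been optimized, and we make no claim of practical speed. The theorem tunes the synchronized iteration \eqref{eq-hb}, rather than the recursion of \cite{source} with one mixing step per iteration. Tuning uses exact products. Theorem~\ref{theo-lower} concerns products, and we do not claim that the number of rounds is optimal on each network.
\end{remark}

\section{Applications}\label{sec-app}
In this section, $\widetilde O$ hides a factor $(\Lambda/\varepsilon)^{O(1)}$, an upper bound $\bar\kappa$ on the relevant optimum is given, and each algorithm succeeds with probability at least $1-\delta$.

\subsection{Application 1: Optimal Diagonal Scaling}
Let $\mathcal T(X)$ be the cost of multiplying a vector by $X$ and by $X^\T$, taken to be at least the sum of the dimensions of $X$. The following result replaces the exponent $3/2$ in \cite[Theorems 1 and 2]{jlm} by $1/2$.
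\begin{corollary}\label{cor-scaling}
A diagonal matrix $E\succeq0$ that is optimal up to a factor $1+\varepsilon$ can be computed for each of the following problems, where $\ks$ denotes the optimal value.
\begin{itemize}
\item[(i)] For $X$ of full column rank, minimize $\cond(X^\T EX)$. The time is $\widetilde O(\mathcal T(X)\sqrt{\ks})$.
\item[(ii)] For $H\succ0$, given through its diagonal and matrix--vector products, minimize $\cond(E^{1/2}HE^{1/2})$. The time is $\widetilde O(\mathcal T(H)\sqrt{\ks})$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app-scaling}.\end{proof}

\subsection{Application 2: Optimal Gossip Weights}
On a fixed undirected network, the communication cost of optimal gossip-based methods is proportional to the square root of the eigenvalue ratio $\lambda_{\max}/\lambda_2$ of the weighted Laplacian~\cite{scaman}. Choosing the weights is a classical design problem~\cite{xiao}.
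\begin{corollary}
Consider a connected undirected graph with edge set $\mathcal E$, and let $\ks$ be the smallest value of $\lambda_{\max}/\lambda_2$ over nonnegative edge weights. Weights with ratio at most $(1+\varepsilon)\ks$ can be computed in time $\widetilde O(|\mathcal E|\sqrt{\ks})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo-main} to the edge Laplacians together with $\one\one^\T$. The last matrix acts only on the common kernel of the others, so the optimum of \eqref{eq-problem} is $\ks$. A product takes $O(|\mathcal E|)$ operations.
\end{proof}

\subsection{Application 3: Positive Semidefinite Programs}
\begin{corollary}
Let $K_i\succeq0$, $C_i\succeq0$ and $\rho\ge1$ be given. Suppose that some $z\ge0$ satisfies $\sum_iz_iK_i\preceq I$ and $I\preceq\sum_iz_iC_i\preceq\rho I$. Then $\widetilde O(\sqrt\rho)$ products with the two families suffice to find $\alpha\ge0$ with
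\[\sum_i\alpha_iK_i\preceq I,\qquad\sum_i\alpha_iC_i\succeq(1+\varepsilon)^{-2}I.\]
\end{corollary}
\begin{proof}
Let $\rho'=\rho/\varepsilon$, $M_i=K_i\oplus(C_i/\rho')$ and $M_{n+1}=I\oplus0$, discarding any zero matrices. The weights $(z,1/\rho')$ give a spectrum in $[1/\rho',1+1/\rho']$. Hence $\ks\le(1+\varepsilon)\rho'$, and we take this number as $\bar\kappa$. The conclusion of Theorem~\ref{theo-main}, restricted to each block, gives the two inequalities.
\end{proof}

\section{Conclusions}\label{sec-conc}
For least-squares learning over time-varying directed networks, we have shown that near-optimal uncoordinated stepsizes can be found at the cost of training with them, up to logarithmic factors. The underlying result determines the complexity of matrix-dictionary recovery in the form \eqref{eq-problem}: for a small fixed accuracy, it is $\sqrt{\ks}$ products up to logarithms. It remains open to reduce these logarithmic factors to a practical size, to tune from noisy products, and to replace the exact exchanges by single mixing steps.

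\appendix
\subsection{Basic Results}\label{app-basic}
We use two facts from \cite{bhatia}. The Golden--Thompson inequality states that $\tr e^{C+C'}\le\tr(e^Ce^{C'})$ for symmetric $C,C'$. The map $C\mapsto C^{-1}$ is operator convex and order-reversing on positive definite matrices.

We also use two consequences of Chebyshev approximation~\cite{trefethen}. Let $a,\tau\in(0,1/2]$. On $[a,1]$, the function $1/z$ is approximated to relative error $\tau$ by a polynomial of degree $O(a^{-1/2}\ln(1/\tau))$. The function $\sqrt z$ is approximated to relative error $\tau$ with degree $O(a^{-1/2}\ln(1/(a\tau)))$.

To obtain \eqref{eq-cheb}, approximate $\nu/(\nu+z)$ on $[0,2]$ to relative error $\zeta/3$ and divide by $1+\zeta/3$. For \eqref{eq-taylor}, note that $\pi(z)e^{-z/2}$ is the probability that a Poisson variable of mean $z/2$ is at most $2N$. For $0\le z\le\zeta N$, Markov's inequality bounds it below by $1-\zeta/4\ge e^{-\zeta/2}$.

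\begin{lemma}\label{lem-trace}
If $0\preceq C'\preceq C$ and $q\ge1$, then $\tr (C')^{q+1}\le\tr(C'C^q)$.
\end{lemma}
\begin{proof}
Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $C'$. Jensen's inequality gives $e_j^\T C^qe_j\ge(e_j^\T Ce_j)^q\ge\lambda_j^q$. Multiply by $\lambda_j$ and sum.
\end{proof}

The next lemma is a form of Thomson's principle for electrical networks.
\begin{lemma}\label{lem-thomson}
Let $w,w'>0$ and $S=(A+sM(w))^{-1}Q$. Then
\[\phi_Q(w)=\la S,AS\ra+\sum_iw_i\|S\|_i^2,\qquad\phi_Q(w')\le\la S,AS\ra+\sum_i\frac{w_i^2}{w_i'}\|S\|_i^2.\]
\end{lemma}
\begin{proof}
The identity follows from $Q=(A+sM(w))S$. For every $Z$, the same relation and Young's inequality give
\[2\la Q,Z\ra\le\la S,AS\ra+\la Z,AZ\ra+\sum_i\Big(\frac{w_i^2}{w_i'}\|S\|_i^2+w_i'\|Z\|_i^2\Big).\]
Now use $\phi_Q(w')=\max_Z\{2\la Q,Z\ra-\la Z,(A+sM(w'))Z\ra\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-net}}\label{app-net}
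\begin{proof}
Each agent stores pairs $(c,\sum_lc_lz_l)$ with $c\in\re^n$. Agent $i$ starts with the pair in which $c$ is the $i$-th unit vector. In each round, it broadcasts a linear combination of its pairs with independent Gaussian coefficients, and it stores the pairs it receives.

For nonempty $\mathcal I\subseteq[n]$, let $\mathcal V_k(\mathcal I)$ be the span of the vectors $c$ held in $\mathcal I$ after $k$ rounds. We claim that, almost surely,
\[\dim\mathcal V_k(\mathcal I)\ge\min\{n,|\mathcal I|+k\}.\]
This holds for $k=0$. Spans never shrink, so the induction step needs an argument only when $\dim\mathcal V_k(\mathcal I)=|\mathcal I|+k<n$. In that case $\mathcal I\ne[n]$, and some agent $j\notin\mathcal I$ has an edge into $\mathcal I$. The induction hypothesis for $\mathcal I\cup\{j\}$ shows that $\mathcal V_k(\{j\})\not\subseteq\mathcal V_k(\mathcal I)$. The vector $c$ sent by $j$ therefore lies outside $\mathcal V_k(\mathcal I)$ almost surely, which proves the claim.

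After $n-1$ rounds, each agent holds $n$ linearly independent vectors $c$ and can solve for $z_1,\dots,z_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-descent}}\label{app-descent}
\begin{proof}
Fix $w'\ge\one$ and let $v_i=\|X\|_i^2$. The number $w_i$ maximizes $g_i(a)=av_i-a^{1+\gamma}y_i$ over $a\ge1$. Hence $g_i'(w_i)(w_i'-w_i)\le0$ and $(1+\gamma)y_iw_i^\gamma\ge v_i$. For $a$ between $w_i$ and $w_i'$,
\[-g_i''(a)=\gamma(1+\gamma)y_ia^{\gamma-1}\ge\gamma(1+\gamma)y_i\max\{w_i,w_i'\}^{\gamma-1}\ge\frac{\gamma v_i}{w_i+w_i'}.\]
It follows that
\begin{equation}\label{eq-gap}
\cL(X,Y;w')\le F(X,Y)-\frac\gamma2\sum_i\frac{v_i(w_i'-w_i)^2}{w_i+w_i'}.
\end{equation}
We expand $\cL$, using the definition of $h$, the bound $A\preceq3I$, and the inequality $(w_i')^{1+\gamma}\la h,M_ih\ra\ge w_i'\|h\|_i^2$. This gives
\begin{align*}
\cL(X+h,Y+m^4hh^\T;w')\le{}&\cL(X,Y;w')+(3+m^4-2L)\|h\|^2\\
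&+2\sum_i|w_i'-w_i|\sqrt{v_i}\,\|h\|_i+(1-m^4)\sum_iw_i'\|h\|_i^2.
\end{align*}
By Young's inequality,
\[2|w_i'-w_i|\sqrt{v_i}\,\|h\|_i\le\frac\gamma2\frac{v_i(w_i'-w_i)^2}{w_i+w_i'}+\frac2\gamma(w_i+w_i')\|h\|_i^2.\]
The first term on the right is cancelled by \eqref{eq-gap}. The total coefficient of $\sum_iw_i'\|h\|_i^2$ is $1+2/\gamma-m^4\le0$. Also $\sum_iw_i\|h\|_i^2\le2\|h\|^2$ and $3+m^4+4/\gamma\le L$. Thus
\[\cL(X+h,Y+m^4hh^\T;w')\le F(X,Y)-L\|h\|^2.\]
Maximizing over $w'$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-filter}}\label{app-filter}
\begin{proof}
Prices only increase in \textsc{Filter}, so the entries of $\omega$ only decrease. Consider one repetition, which replaces $Y$ by $Y^+=Y+a\Xi\Xi^\T$, possibly with $a=0$. Write $C=M(\omega(S,Y))$ and $C'=M(\omega(S,Y^+))$, so that $C'\preceq C$.

\textbf{Choosing $a$:} By \eqref{eq-norm} and \eqref{eq-w}, we have $\|S\|_i^2\le e^\zeta(1+\gamma)y_i$. Hence $\omega_i=1$ once $y_i$ has grown by a factor $e$. For each $i$ with $\la\Xi,M_i\Xi\ra>0$, mark the values of $a$ at which $y_i$ has grown by the factor $e^{j/m}$, $j=0,\dots,m$.

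The function $\chi$ is nonincreasing. Between consecutive marks, it changes by a factor of at most $e^{2/(\gamma m)}\le e^\eta$. At the last mark, it equals $\la\Xi,M(\one)\Xi\ra<\|\Xi\|^2$. If $\chi(0)>e^\eta\|\Xi\|^2$, then the largest mark with $\chi\ge\|\Xi\|^2$ is therefore admissible. Sorting and bisection find it in $O(nm\log(nm))$ operations.

\textbf{Bounding $F$:} Let $w'=w(S,Y^+)$. Since $a=0$ or $\chi(a)\ge\|\Xi\|^2$,
\[F(S,Y)\ge\cL(S,Y;w')=F(S,Y^+)+a\big(\chi(a)-\|\Xi\|^2\big)\ge F(S,Y^+).\]

\textbf{Bounding the spectrum:} The sketch is accurate for $C^q$ and for $C^{q/2}M_iC^{q/2}$, $i\in[n]$. In all cases $\chi(a)\le e^\eta\|\Xi\|^2$. By Lemma~\ref{lem-trace},
\[\tr(C')^{q+1}\le\sum_i\omega_i(S,Y^+)\tr(M_iC^q)\le e^\eta\chi(a)\le e^{3\eta}\tr C^q.\]
Let $\mu(C)=\frac1{q+1}\ln(\frac1p\tr C^{q+1})$. The power mean inequality gives $\frac1p\tr C^q\le e^{q\mu(C)}$, and so
\[\mu(C')-3\eta\le\frac q{q+1}\big(\mu(C)-3\eta\big).\]
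Initially $\mu\le6\eta$. After $3q$ repetitions, $\mu\le3\eta+3\eta e^{-2}\le4\eta$. The final matrix thus satisfies $\ln\lambda_{\max}\le\mu+\frac{\ln p}{q+1}\le5\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-stable}}\label{app-stable}
\begin{proof}
We prove the two bounds by induction, together with
\begin{equation}\label{eq-inv}
M(\omega(S_t,Y_t))\preceq e^{5\eta}I.
\end{equation}
For $t=0$, relation \eqref{eq-inv} holds because $\omega(0,Y_0)=\one$. Suppose that it holds up to time $t$. Fix $i$, and let $b_j=\sqrt{(1+\gamma)\la M_i,Y_j\ra}$. By \eqref{eq-norm}, \eqref{eq-w} and the price update,
\[\|S_j\|_i\le2b_j\quad(0\le j\le t),\qquad b_{j+1}^2\ge(1-\theta)b_j^2+m^4\|h_j\|_i^2\quad(0\le j<t).\]
Since $m\theta\le1/2$, we have $b_j\le2b_t$ for $\max\{0,t-m\}\le j\le t$. Set $S_j=h_j=0$ for $j<0$. Then
\begin{equation}\label{eq-window}
\|S_t-S_{t-m}\|_i\le6b_t,\qquad\|h_{t-l}\|_i\le2b_t/m^2\quad(1\le l\le m).
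\end{equation}

\textbf{Bounding the velocity:} We use a discrete form of the Landau--Kolmogorov inequality. The differences $\Delta_j=S_j-S_{j-1}$ satisfy $\Delta_{j+1}=\vartheta\Delta_j+h_j$. Hence
\[S_t-S_{t-m}=\sum_{j=0}^{m-1}\Delta_{t-j}=\sum_{j=0}^{m-1}\vartheta^{-j}\Big(\Delta_t-\sum_{l=1}^j\vartheta^{l-1}h_{t-l}\Big).\]
Dividing by $\sum_{j<m}\vartheta^{-j}\ge m$ and using \eqref{eq-window}, we obtain
\[\|\Delta_t\|_i\le\frac{6b_t}m+m\cdot\frac{2b_t}{m^2}=\frac{8b_t}m.\]

\textbf{Bounding the weights:} Let $\varrho(S,Y)=\max\{1,\|S\|_i/\sqrt{(1+\gamma)y_i}\}$, so that $\omega_i=\varrho^{2(1+\gamma)/\gamma}$. The velocity bound gives
\[\varrho(X_t,(1-\theta)Y_t)\le\frac{1+8/m}{\sqrt{1-\theta}}\,\varrho(S_t,Y_t)\le e^{9/m}\varrho(S_t,Y_t).\]
Since $Y_t'\succeq(1-\theta)Y_t$ and $\la M_i,Y_t'\ra\ge m^4\|h_t\|_i^2$, we also have
\[\varrho(S_{t+1},Y_t')\le\varrho(X_t,(1-\theta)Y_t)+m^{-2}\le e^{10/m}\varrho(S_t,Y_t).\]
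At both points, $\omega_i$ exceeds $\omega_i(S_t,Y_t)$ by a factor of at most $e^{40/(\gamma m)}\le e^\eta$. This proves the two bounds at time $t$. Proposition~\ref{prop-filter} then gives \eqref{eq-inv} at time $t+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-solve}}\label{app-solve}
\begin{proof}
The first two claims follow from $w_t\ge\one$, Proposition~\ref{prop-stable}, and the convexity of $a\mapsto a^{1+\gamma}$.

Write $F_t=F(S_t,Y_t)$, $\Psi_t=\Psi_{w_t}$ and $\phi^\star=\min_{\cW}\phi_B$. Evaluating $\cL$ at a minimizer of $\phi_B$ shows that $F_t\ge-\phi^\star$. Proposition~\ref{prop-stable} allows us to apply Proposition~\ref{prop-filter} and Lemma~\ref{lem-descent}, so
\begin{align}
F_{t+1}&\le F(X_t,(1-\theta)Y_t)-L\|h_t\|^2\nonumber\\
&=\Psi_t(X_t)+(1-\theta)\la I-M(w_t^{1+\gamma}),Y_t\ra-L\|h_t\|^2\nonumber\\
&\le\Psi_t(X_t)+(1-\theta)\big(F_t-\Psi_t(S_t)\big)-L\|h_t\|^2.\label{eq-step}
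\end{align}
The last line uses $F_t\ge\cL(S_t,Y_t;w_t)$.

Fix any $Z$, and let $U=X_t-(1-\theta)S_t-\theta Z$. The function $\Psi_t$ is $2\nu$-strongly convex, with gradient $-2Lh_t$ at $X_t$. Therefore
\begin{equation}\label{eq-conv}
\Psi_t(X_t)-(1-\theta)\Psi_t(S_t)\le\theta\Psi_t(Z)-2L\la h_t,U\ra-\theta\nu\|X_t-Z\|^2.
\end{equation}
Define $Z_t=(S_t-(1-\theta)S_{t-1})/\theta$. The momentum step reads $(1+\theta)X_t=S_t+\theta Z_t$, and hence
\[U=\theta\big((1-\theta)Z_t+\theta X_t-Z\big),\qquad U+h_t=\theta(Z_{t+1}-Z).\]
Using $L\theta^2=\nu$ and the convexity of the squared norm, we find
\begin{align*}
-2L\la h_t,U\ra-L\|h_t\|^2&=L\|U\|^2-L\|U+h_t\|^2\\
&\le(1-\theta)\nu\|Z_t-Z\|^2+\theta\nu\|X_t-Z\|^2-\nu\|Z_{t+1}-Z\|^2.
\end{align*}
Combining this with \eqref{eq-step} and \eqref{eq-conv} gives
\[F_{t+1}+\nu\|Z_{t+1}-Z\|^2\le(1-\theta)\big(F_t+\nu\|Z_t-Z\|^2\big)+\theta\Psi_t(Z).\]

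Let $\tau=(1-\theta)^T\le\eta/8$. Since $Z_0=0$ and $\Psi_w$ is affine in $w$, iteration yields, for every $Z$,
\[-\phi^\star\le\tau\big(F_0+\nu\|Z\|^2\big)+(1-\tau)\Psi_{\hat w}(Z).\]
Take $Z=(A+sM(\hat w))^{-1}B$. Then $\Psi_{\hat w}(Z)=-\phi_B(\hat w)$ and $\nu\|Z\|^2\le\phi_B(\hat w)$. Also $F_0\le\tr Y_0=\|B\|^2\le4\phi^\star$, because $A+sM(w)\preceq4I$ on $\cW$. We conclude that
\[\phi_B(\hat w)\le\frac{1+4\tau}{1-2\tau}\,\phi^\star\le(1+\eta)\phi^\star.\qedhere\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop-transfer}}\label{app-transfer}
\begin{proof}
Let $S=(A+sM(w^\star))^{-1}Q$ and $\phi^\star=\phi_Q(w^\star)$. Define
\[a_i=w_i^\star\|S\|_i^2,\qquad r_i=\hat w_i/w_i^\star.\]
Lemma~\ref{lem-thomson} gives $\sum_ia_i\le\phi^\star$. The partial derivatives of $\phi_Q$ and $\phi_{QG}$ at $w^\star$ are $-\|S\|_i^2$ and $-\|SG\|_i^2$, respectively. The sketch is accurate for $Q^\T S$ and for $S^\T M_iS$, $i\in[n]$. These matrices are positive semidefinite and do not depend on $G$.

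\textbf{Using the optimality of $\hat w$:} By convexity of $\phi_{QG}$ and \eqref{eq-solve},
\[\sum_i\|SG\|_i^2(w_i^\star-\hat w_i)\le\phi_{QG}(\hat w)-\phi_{QG}(w^\star)\le\eta\,\phi_{QG}(w^\star)\le\eta e^\eta\phi^\star.\]
The left side is at least $e^{-\eta}\sum_ia_i-e^\eta\sum_ia_ir_i$. Hence
\begin{equation}\label{eq-first}
\sum_ia_i(1-r_i)\le(1-e^{-2\eta}+\eta)\phi^\star\le3\eta\phi^\star.
\end{equation}

\textbf{Using the optimality of $w^\star$:} The vector $\omega^\star=(w^\star)^{1+\gamma}$ minimizes $\omega\mapsto\phi_Q(\omega^{1/(1+\gamma)})$ over the convex set $\{\omega\ge\one:M(\omega)\preceq I\}$. The first-order condition states that $\sum_ia_i\omega_i/\omega_i^\star\le\sum_ia_i$ on this set. The set contains
\[\omega=e^{-12\eta}\hat w^{1+\gamma}+(1-e^{-12\eta})\one,\]
by \eqref{eq-norm}, \eqref{eq-solve}, and the inequality $e^{-6\eta}+\zeta(1-e^{-12\eta})\le1$. Therefore
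\begin{equation}\label{eq-second}
\sum_ia_i(r_i^{1+\gamma}-1)\le(e^{12\eta}-1)\phi^\star\le14\eta\phi^\star.
\end{equation}

\textbf{Using curvature:} The function $r^{1+\gamma}$ is convex, and its second derivative is at least $\gamma$ on $(0,1]$. Thus
\[\tfrac\gamma2(1-r)_+^2\le r^{1+\gamma}-1+(1+\gamma)(1-r)\qquad\text{for }r>0.\]
With \eqref{eq-first} and \eqref{eq-second}, this gives
\begin{equation}\label{eq-overlap}
\sum_ia_i(1-r_i)_+^2\le\frac{40\eta}\gamma\phi^\star.
\end{equation}

\textbf{Completing the weights:} For all $r>0$,
\[\frac1{r+\zeta}-1\le\frac{(1-r)_+^2}\zeta.\]
Indeed, the left side is nonpositive for $r\ge1-\zeta$. Otherwise $t=1-r$ lies in $(\zeta,1)$, and the inequality is equivalent to $(\zeta-t)t(1-t)\le\zeta^2$. Lemma~\ref{lem-thomson} and \eqref{eq-overlap} now give
\[\phi_Q(\hat w+\zeta w^\star)\le\phi^\star+\sum_ia_i\Big(\frac1{r_i+\zeta}-1\Big)\le\Big(1+\frac{40\eta}{\gamma\zeta}\Big)\phi^\star=\Big(1+\frac\zeta J\Big)\phi^\star.\qedhere\]
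\end{proof}

\subsection{Proof of Theorem~\ref{theo-lower}}\label{app-lower}
\begin{proof}
Let $\Gamma=XX^\T$, where $X\in\re^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries. We use the eigenvalue lower bound of Braverman, Hazan, Simchowitz and Woodworth~\cite{bhsw}: there is an absolute constant $c>0$ such that, for large $d$, every estimate of $\lambda_{\min}(\Gamma)$ based on at most $d/2$ adaptive matrix--vector products has error at least $c/d^2$ with probability at least $c$.

As $d\to\infty$, the variable $d^2\lambda_{\min}(\Gamma)$ converges in distribution, and $\lambda_{\max}(\Gamma)\to4$ in probability~\cite{edelman}. Hence there is a constant $C$ such that, for large $d$, the bounds $d^2\lambda_{\min}(\Gamma)\le C$ and $\lambda_{\max}(\Gamma)\le5$ hold with probability at least $1-c/3$.

Take $d=\lfloor\sqrt{\bar\kappa/12}\rfloor$, and define matrices of order $d+2$ by
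\[M_1=1\oplus\tfrac16(\Gamma+d^{-2}I)\oplus0,\qquad M_2=1\oplus0\oplus\tfrac1{6d^2}.\]
A product for this pair needs one multiplication by $\Gamma$. Let $r=1+d^2\lambda_{\min}(\Gamma)$. On the event above, the weights $(t,1-t)$ have condition number $6d^2/\min\{tr,1-t\}$. It is minimized at $t^\star=1/(1+r)\ge1/(2+C)$, and $\ks\le12d^2\le\bar\kappa$.

After normalization, any $(1+\varepsilon_0)$-optimal weights satisfy $|t-t^\star|\le\varepsilon_0$. For a small enough constant $\varepsilon_0$, the number $(1/t-2)/d^2$ then estimates $\lambda_{\min}(\Gamma)$ with error less than $c/d^2$. With $\delta_0=c/3$, a tuning algorithm that needs at most $d/2$ products would give an estimator that fails with probability at most $2c/3$. This contradicts the lower bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-scaling}}\label{app-scaling}
\begin{proof}
For (i), apply Theorem~\ref{theo-main} to $M_i=a_ia_i^\T$, where the $a_i^\T$ are the nonzero rows of $X$.

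For (ii), we use case (a) with $P_i=e_ie_i^\T$, where $e_i$ is the $i$-th unit vector. Then $M(\alpha)$ has the same spectrum as $E^{1/2}HE^{1/2}$ for $E=\Diag(\alpha)$. Products are implemented as in Section~\ref{sec-compact}. It remains to generate the Gaussian vectors without a factorization of $H$.

\textbf{Sketches in the filter:} Replace $q$ by $q+1$ throughout \textsc{Filter}. The proof of Proposition~\ref{prop-filter} is unchanged. The matrix $M(\omega)^{(q+1)/2}G$ has the same law as
\[M(\omega)^{q/2}H^{1/2}\Diag(\omega)^{1/2}G.\]
The factor $H^{1/2}\Diag(\omega)^{1/2}G$ is stored as $H\Diag(\omega)^{1/2}G$, which can be computed directly.

\textbf{The other sketches:} These require only $(\Lambda/\varepsilon)^{O(1)}$ samples from $\mathcal N(0,H)$. Suppose that we know a diagonal $E_0\succ0$ and a number $\kappa_0\le4\ks$ such that the spectrum of $C=E_0^{1/2}HE_0^{1/2}$ lies in $[1/\kappa_0,1]$. For a standard Gaussian $g$, the vector $E_0^{-1/2}C^{1/2}g$ has the required law. Replacing the square root by a polynomial of relative error $\tau$ changes this law by $O(p\tau)$ in total variation. A choice with $\ln(1/\tau)=O(\Lambda)$ makes the total error a small fraction of $\delta$. By Appendix~\ref{app-basic}, each sample then takes $O(\Lambda\sqrt{\ks})$ multiplications by $H$.

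\textbf{Obtaining $E_0$:} We use a homotopy, as is also done in \cite{jlm}. Let $H_{\rm d}$ be the diagonal part of $H$, and let $H^{(\lambda)}=H+\lambda H_{\rm d}$. There is a diagonal $E_\star$ with $E_\star\preceq H\preceq\ks E_\star$. Adding $\lambda H_{\rm d}$ shows that the optimum for $H^{(\lambda)}$ is at most $\ks$. Taking diagonal parts shows that $H_{\rm d}\preceq\ks E_\star\preceq\bar\kappa H$.

Let $\lambda$ run through $p,p/2,p/4,\dots$ until $\lambda\le1/\bar\kappa$, and then take $\lambda=0$. Each matrix in this sequence lies between one half of its predecessor and its predecessor. Since $H\preceq pH_{\rm d}$, the scaling $(2pH_{\rm d})^{-1}$ puts the spectrum of the first matrix in $[1/2,1]$. For each later matrix, the preceding output supplies $E_0$, with $\kappa_0=2\hat\kappa\le4\ks$. There are $O(\Lambda)$ stages, and we divide the failure probability equally among them.
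\end{proof}

\end{document}
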